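# The Price of Balanced Regression in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from contextual bandits to regression give the regression routine data whose arms were chosen by the bandit. A model that is accurate and easy to fit on a randomized experiment can be biased or intractable on such skewed data. We determine the optimal regret when least squares can be solved only on *balanced* designs, where all arms have equal weight. Forced exploration gives regret of order $T^{2/3}$ with such an oracle, and an unrestricted oracle gives $\sqrt T$. We show that the correct exponent is $3/5$.

For $K$ arms and a model class $\mathcal F$, our algorithm has regret $\tilde O((K\ln|\mathcal F|)^{2/5}T^{3/5})+O(\sqrt{Kb}\,T)$. Here $b$ is the unknown squared misspecification error under uniform randomization alone. We prove two matching lower bounds. The first holds for all black-box algorithms. The second holds for all polynomial-time algorithms if one-way functions exist. The method also gives $T^{3/5}$ regret in polynomial time for sparse linear models under an eigenvalue condition.

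## 1 Introduction

A contextual bandit algorithm repeatedly sees a context, picks one of $K$ arms, and observes the reward of that arm only. Most practical algorithms fit a model of the mean reward and favor the arms that the model ranks highly.

The theory of these algorithms has advanced by asking less of the fitting routine, or *oracle*. The first optimal reduction used online regression (Foster and Rakhlin, 2020). Offline regression turned out to suffice for well-specified models (Simchi-Levi and Xu, 2020). The Safe-FALCON algorithm of Krishnamurthy, Hadad and Athey (2021) extended this to models with unknown misspecification.

One demand has remained: the oracle must work under every sampling distribution that the bandit might create. This has a statistical cost. Krishnamurthy et al. (2021) exhibit a linear model that recovers the optimal policy from uniformly randomized data but oscillates when fitted to the bandit's own data. Their regret bound accordingly depends on the worst misspecification over sampling distributions. The demand also has a computational cost. A low-rank table is fitted by one singular value decomposition when its entries have equal weight, but the weighted problem is NP-hard (Gillis and Glineur, 2011).

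We ask what can be achieved if the oracle never has to handle a skewed design.

To see the difficulty, consider a sparse linear model with three arms. Arms 1 and 2 are nearly tied, and arm 3 is worse by a constant. The features are well conditioned under uniform randomization, but only because of arm 3. An algorithm with per-round regret $\varepsilon$ can pull arm 3 about $\varepsilon n$ times in $n$ rounds, so its data are ill conditioned. Subsampling or inverse propensity weighting restores balance but reduces the effective sample size to $\varepsilon n$. Solving $\varepsilon^2=1/(\varepsilon n)$ gives regret $T^{2/3}$. An unrestricted oracle uses all $n$ samples and gives $\sqrt T$.

We show that a balanced oracle can reach the geometric mean $\sqrt\varepsilon\,n$ of these two sample sizes. The resulting regret is $T^{3/5}$, and it cannot be improved.

Our algorithm changes the labels and leaves the design alone. It first fits an *anchor* model by inverse propensity weighting. It then repeatedly fits the anchor plus a magnified residual on the well-sampled arms, and averages the fits. The magnification $\varepsilon^{-1/2}$ adds no more noise than the anchor already has. A test in the style of Safe-FALCON handles unknown misspecification.

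With $d=\ln|\mathcal F|$ and logarithms omitted, the guarantees compare as follows.

| Oracle | Algorithm | Statistical term | Misspecification measured under |
|---|---|---|---|
| All designs the bandit creates | Safe-FALCON | $(Kd)^{1/2}T^{1/2}$ | the worst such design |
| Balanced designs | Forced exploration | $(Kd)^{1/3}T^{2/3}$ | uniform randomization |
| Balanced designs | Theorem 1 | $(Kd)^{2/5}T^{3/5}$ | uniform randomization |

Theorems 2 and 3 show that the last row is optimal. Theorem 3 gives an explicit class for which balanced least squares is solvable exactly in polynomial time, and on which no polynomial-time bandit algorithm does better.

### 1.1 Related work

Our outer loop uses inverse gap weighting (Abe and Long, 1999), analyzed as in Simchi-Levi and Xu (2020), and the fallback to a safe policy of Krishnamurthy et al. (2021). Foster et al. (2020) adapt to misspecification with an online oracle. Recent offline reductions (Qin and Zhang, 2026; Attias et al., 2026) still fit models on the designs that the bandit creates.

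Krishnamurthy, Hadad and Athey (2020) anchor the fit to uniformly sampled data, an idea that we also use. Their oracle solves a constrained regression over a convex class on skewed data. Balancing and imputation are common in practice (Dimakopoulou et al., 2019; Bietti et al., 2021). For general classes and a balanced oracle, the best guarantee we know is the $T^{2/3}$ of forced exploration (Langford and Zhang, 2007).

Our inner loop is a Frank–Wolfe method, close to greedy Q-aggregation (Dai et al., 2012). Relabeling in place of reweighting comes from distribution-specific agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010).

For sparse linear bandits, Hao et al. (2020) obtain $T^{2/3}$ under an eigenvalue condition and show that this is optimal for large action sets. Faster Lasso-based rates are known under further conditions on the contexts or the noise (e.g., Kim and Paik, 2019; Oh et al., 2021). Our sparse estimator uses square-root propensity weights, which have appeared for other purposes in Shimodaira (2000) and Hadad et al. (2021).

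Our first lower bound uses a property of random polytopes like that of Giannopoulos and Hartzoulaki (2002). The second hides a pseudorandom seed in an error-correcting code, following Decatur et al. (1999). Golowich et al. (2024) give a cryptographic separation between regression and exploration in reinforcement learning.

## 2 Theory

**Basic notation.** In each round, a context $x\in\mathcal X$ and a reward vector in $[0,1]^K$ are drawn independently of the past from a fixed distribution. The context marginal is $D_{\mathcal X}$ and the mean reward is $f^*(x,a)$.

A *kernel* $p$ assigns a distribution $p(\cdot|x)$ over arms to each context. For a model $h$, let $R_h(p)=\mathbb E_x\sum_a p(a|x)h(x,a)$ and $\mathrm{Reg}_h(p)=\max_{p'}R_h(p')-R_h(p)$. We omit the subscript when $h=f^*$, and write $R^*=\max_pR(p)$. The cumulative regret $R_T$ is the sum of $\mathrm{Reg}$ over the kernels used in rounds $1,\dots,T$.

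For functions on $\mathcal X\times[K]$ and a weight function $w$ with values in $[0,1]$, define
$$\langle g,g'\rangle_w=\mathbb E_x\,\frac1K\sum_a w(x,a)g(x,a)g'(x,a),\qquad \|g\|_w^2=\langle g,g\rangle_w .$$
We omit the subscript when $w\equiv1$.

**Misspecification.** Let $\mathcal F$ be a finite class of models with values in $[0,1]$. Let $f^\circ\in\mathcal F$ attain
$$b=\min_{f\in\mathcal F}\|f-f^*\|^2 .$$
The quantity $B$ of Krishnamurthy et al. (2021) maximizes the corresponding error over a set of kernels that includes the uniform one. Thus $b\le B\le Kb$, and the ratio is $K$ when all the error lies on one arm. Our algorithm does not know $b$.

### 2.1 Regression oracle

A *balanced oracle* receives contexts $x_1,\dots,x_n$ and labels $y\in\mathbb R^{n\times K}$, and returns a member of $\mathcal F$. It is *exact* on this input if its output minimizes
$$\sum_{i=1}^n\sum_{a=1}^K\big(f(x_i,a)-y_{i,a}\big)^2 \tag{1}$$
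over $f\in\mathcal F$. We need exactness only on typical samples of contexts.

**Assumption 1.** There is a known $d\ge\max\{1,\ln|\mathcal F|\}$ with the following property. For $n\ge d$ contexts drawn independently from $D_{\mathcal X}$, with probability at least $1-e^{-n/d}$ the oracle is exact for all labels.

### 2.2 Algorithm

The subroutine Amplify fits a model to skewed data using only balanced calls.

**Amplify.** The inputs are $\varepsilon\in(0,1/2]$, a kernel $p\ge\varepsilon/K$, and observations $(x_i,a_i,r_i)_{i\le n}$ collected with $p$.

1. Set $w=\min\{1,Kp\}$, $\lambda=\varepsilon^{-1/2}$, $\eta=1/(16\lambda)$ and $J=\lceil16\lambda\ln\lambda\rceil$.
2. Let the anchor $h_0$ be the oracle's output on the labels $y^0_{i,a}=\mathbb I\{a=a_i\}\,r_i/p(a|x_i)$.
3. For $j=0,\dots,J-1$, let $f_j$ be the oracle's output on the labels $h_0(x_i,a)+\lambda e_{i,a}(h_j)$, where
$$e_{i,a}(h)=\mathbb I\{a=a_i\}\,\frac{w(x_i,a)}{p(a|x_i)}\,\big(r_i-h(x_i,a)\big).$$
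Set $h_{j+1}=(1-\eta)h_j+\eta f_j$.
4. Return $h_J$.

**Balanced-FALCON.** The input is a confidence level $\delta\in(0,1/2]$. For a large absolute constant $C$, set
$$\varepsilon_m=2^{-m},\qquad \zeta_m=\frac{\delta}{4m^2},\qquad n_m=\big\lceil CKd\,\varepsilon_m^{-5/2}\ln(1/\zeta_m)\big\rceil .$$
Let $p_1$ be uniform and $l_0=-\infty$. In epoch $m=1,2,\dots$:

1. Play $p_m$ for $n_m$ rounds. If the running sum of $l_{m-1}-r_i$ within the epoch ever exceeds $7n_m\varepsilon_m$, stop and play $p_{\hat m}$ forever. Here $\hat m<m$ maximizes $l'_{\hat m}$.
2. Let $l_m'$ be the epoch's average reward minus $\varepsilon_m$. Set $l_m=\max\{l_{m-1},l'_m\}$.
3. Let $h$ be the output of Amplify on $\varepsilon_m$, $p_m$ and the epoch's data. Let $\hat a(x)$ maximize $h(x,\cdot)$, and put $\hat\Delta(x,a)=h(x,\hat a(x))-h(x,a)$. Set
$$p_{m+1}(a|x)=\frac1{K\,(1+\hat\Delta(x,a)/\varepsilon_m)}\quad\text{for }a\ne\hat a(x), \tag{2}$$
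and give the remaining probability to $\hat a(x)$.

Since $\hat\Delta\le1$, we have $p_{m+1}\ge\varepsilon_{m+1}/K$, as Amplify requires.

### 2.3 Understanding Balanced-FALCON

Inverse gap weighting needs less accuracy on arms that it rarely plays. For per-round regret $\varepsilon$, it suffices that $\|h-f^*\|_w^2\lesssim\varepsilon^2/K$.

Suppose $b=0$. The anchor has squared error about $\tau=d/(\varepsilon n)$, and this error may lie entirely on the arms that matter. In the population, a call in step 3 of Amplify minimizes
$$\|f-h_0\|^2-2\lambda\langle f,f^*-h_j\rangle_w .$$
It therefore looks near the anchor for a model aligned with the weighted residual. The true model is a candidate and pays a penalty of only $\tau$. Averaging the outputs makes progress until the weighted error falls to about $\tau/\lambda$.

Magnified labels contribute noise of order $\lambda^2d/n$, which equals $\tau$ at $\lambda=\varepsilon^{-1/2}$. The final error is thus about $d/(\sqrt\varepsilon\,n)$. Equating this with $\varepsilon^2/K$ gives $\varepsilon=(Kd/n)^{2/5}$.

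All $J$ calls can share one sample. The labels are affine in $h_j$, so concentration over pairs of models covers every iterate.

### 2.4 Main result

**Theorem 1 (Main result).** Under Assumption 1, with probability at least $1-\delta$, Balanced-FALCON satisfies, for all $T\ge3$,
$$R_T\le O\left(\sqrt{Kb}\;T+\Big(Kd\,\ln\frac{\ln T}{\delta}\Big)^{2/5}T^{3/5}\right).$$
It makes $\tilde O(T^{1/5})$ oracle calls in $T$ rounds.

The first term cannot be improved. Take $\mathcal F=\{0\}$ and $f^*(x,a)=\theta\,\mathbb I\{a=\pi(x)\}$, where $\pi$ is a random table on a very large context set. Then $b=\theta^2/K$, and any algorithm loses $\theta(1-1/K)$ in expectation on each new context.

### 2.5 Lower bounds

The second term is also optimal, even when $b=0$.

Call an algorithm *black-box* if it learns about $\mathcal F$ only through oracle calls. It may submit any contexts and labels, evaluate the returned models anywhere, and use unlimited computation.

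**Theorem 2 (Black-box lower bound).** There are absolute constants $c,C>0$ such that the following holds whenever $K\ge4$, $d\ge C\ln T$ and $T\ge K^6d$. For every black-box algorithm making at most $e^{cd}$ calls, there are a class with $\ln|\mathcal F|\le d$, an instance with $f^*\in\mathcal F$, and a balanced oracle that is exact on every input, such that
$$\mathbb E R_T\ge c\,(Kd)^{2/5}T^{3/5}.$$

Knowing the class and the code of its solver does not remove this barrier.

**Theorem 3 (Computational lower bound).** Assume that there are one-way functions secure against polynomial-size circuits. Fix $c>0$. Let $d\to\infty$, with $K=K(d)\ge4$ and $T=T(d)$ satisfying $(Kd)^{1+c}\le T\le d^{1/c}$. There are explicit classes $\mathcal F_d$ and context distributions such that:

1. Models in $\mathcal F_d$ can be evaluated in polynomial time, and a polynomial-time oracle satisfies Assumption 1 with parameter $d$.
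2. For every polynomial-time bandit algorithm and all large $d$, some instance with $f^*\in\mathcal F_d$ has
$$\mathbb E R_T\ge\frac{(Kd)^{2/5}T^{3/5}}{\ln^2T}.$$

With unlimited computation, FALCON has regret $\tilde O(\sqrt{KdT})$ on the same instances.

Both constructions give the learner two ways to find the true model. It can pull clearly poor arms, which is expensive. It can also study the good arms, but there the class contains *decoys* that fit noisy labels better than the true model does. The two routes cost the same at regret $T^{3/5}$.

### 2.6 Sparse linear models and general learners

We return to the example from the introduction. Let $\phi(x,a)\in[-1,1]^N$ be known features, and suppose
$$\mathbb E_x\frac1K\sum_a\phi(x,a)\phi(x,a)^\top\succeq\kappa I .$$
Let $\theta^\circ$ be any $s$-sparse vector with $|\theta^\circ|_1\le1$, and let $b=\|\phi^\top\theta^\circ-f^*\|^2$.

**Theorem 4 (Sparse linear models).** Given $s$, $\kappa$ and $\delta$, a polynomial-time algorithm achieves, with probability at least $1-\delta$,
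$$R_T\le O\left(\sqrt{Kb}\;T+\Big(\frac{Ks}{\kappa}\ln\frac{N\ln T}{\delta}\Big)^{2/5}T^{3/5}\right).$$

The algorithm solves one weighted Lasso problem per epoch. It needs no margin, symmetry or small-noise condition.

Exact least squares is not needed to beat $T^{2/3}$. A statistical guarantee under the single uniform design is enough.

**Assumption 2.** Let $(x,a,y)$ have any distribution in which $x\sim D_{\mathcal X}$, $a$ is uniform and independent of $x$, and $|y|\le M$ for a given $M\ge1$. Write $\bar y(x,a)=\mathbb E[y|x,a]$. For $\zeta\le1/4$, given $n$ independent samples, a learner returns a $[0,1]$-valued model $\hat f$ such that, with probability at least $1-\zeta$,
$$\|\hat f-\bar y\|^2\le\min_{f\in\mathcal F}\|f-\bar y\|^2+\frac{M^2d\ln(1/\zeta)}n .$$
Here $d\ge1$ is known.

**Theorem 5 (General learners).** Under Assumption 2, a variant of Balanced-FALCON achieves $R_T\le O(\sqrt{Kb}\,T)+\tilde O((Kd)^{3/8}T^{5/8})$ with probability at least $1-\delta$. The classes of Theorem 3 have polynomial-time learners satisfying Assumption 2 with parameter $O(d)$.

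## 3 Discussion

A regression routine that handles only balanced designs supports adaptive experimentation at a better rate than forced exploration. Its misspecification then matters only under uniform randomization. The routine cannot in general support the $\sqrt T$ rate, so the ability to fit skewed data is an essential part of the existing optimal reductions.

Two questions remain open. Under Assumption 2, our bounds place the polynomial-time exponent between $3/5$ and $5/8$. The gap arises because an arbitrary learner needs fresh data for every call. Also, our hard classes are specially constructed, and we do not prove that Theorem 4 is optimal for sparse linear models.

## Appendix A. Outline

Appendix B proves Theorem 1, Appendix C proves Theorems 2 and 3, and Appendix D proves Theorems 4 and 5.

### A.1 Preliminaries

We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms, and use the following standard facts.

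**Bernstein's inequality.** Let $Z_1,\dots,Z_n$ be i.i.d. with $|Z_i|\le M$ and $\mathbb EZ_i^2\le\sigma^2$. With probability at least $1-2e^{-n\xi}$, their average is within $\sigma\sqrt{2\xi}+2M\xi$ of its mean.

**Nets** (Haussler and Welzl, 1987). For any finitely supported distribution on $\mathbb R^D$ and any $\gamma\le1/2$, some set of $O(D\gamma^{-1}\ln(D/\gamma))$ support points meets every closed halfspace of probability at least $\gamma$.

**Pseudorandom generators** (Håstad et al., 1999). Under the hypothesis of Theorem 3, there are polynomial-time generators of any polynomial stretch whose output no polynomial-size circuit distinguishes from uniform with non-negligible advantage.

## Appendix B. Proof for upper bound

Call a fitting routine *valid with sample size $n(\varepsilon,\zeta)$* if $n(\varepsilon,\zeta)\ge\varepsilon^{-2}\ln(2/\zeta)$ and the following holds for an absolute constant $C_0$. Given that many independent observations from any kernel $p\ge\varepsilon/K$, it returns a $[0,1]$-valued model $h$ such that, with probability at least $1-\zeta$,
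$$\|h-f^*\|_w^2\le C_0b+\frac{\varepsilon^2}{16K},\qquad w=\min\{1,Kp\}. \tag{3}$$

### B.1 One averaging step

Write $\Phi(h)=\|h-f^*\|_w^2$.

**Lemma 1.** Let $\lambda\ge1$ and $\eta=1/(16\lambda)$. Suppose that
$$\tfrac18\|f-f^\circ\|^2\le2\lambda\langle f-f^\circ,f^*-h\rangle_w+\Gamma. \tag{4}$$
Then $h'=(1-\eta)h+\eta f$ satisfies
$$\Phi(h')-b\le(1-\eta)(\Phi(h)-b)+\eta\Big(\frac\Gamma\lambda-\frac12\|h-f^\circ\|_w^2\Big). \tag{5}$$
In particular, if $\Phi(h_0)\le\Gamma$ and (4) holds at each of $J=\lceil16\lambda\ln\lambda\rceil$ steps, then $\Phi(h_J)\le b+2\Gamma/\lambda$.

*Proof.* Expanding the square gives
$$\Phi(h')=\Phi(h)-2\eta\langle f-h,f^*-h\rangle_w+\eta^2\|f-h\|_w^2 .$$
Split $f-h=(f-f^\circ)+(f^\circ-h)$. By (4), the polarization identity and $w\le1$,
$$\begin{aligned}
2\langle f-f^\circ,f^*-h\rangle_w&\ge2\eta\|f-f^\circ\|^2-\Gamma/\lambda,\\
2\langle f^\circ-h,f^*-h\rangle_w&\ge\Phi(h)+\|h-f^\circ\|_w^2-b,\\
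\eta\|f-h\|_w^2&\le2\eta\|f-f^\circ\|^2+2\eta\|h-f^\circ\|_w^2 .
\end{aligned}$$
Substituting and using $2\eta\le1/2$ proves (5). The last claim follows because $(1-\eta)^J\le1/\lambda$. ∎

### B.2 Accuracy of Amplify

**Lemma 2.** Let $\zeta\le1/4$, $n\ge d\ln(2/\zeta)$ and $\xi=(2d+\ln(12/\zeta))/n$. Under Assumption 1, with probability at least $1-\zeta$,
$$\|h_J-f^*\|_w^2\le201\,b+2000\,\xi/\sqrt\varepsilon .$$
Hence Amplify is valid with sample size $\lceil CKd\,\varepsilon^{-5/2}\ln(1/\zeta)\rceil$.

*Proof.* Let $\langle\cdot,\cdot\rangle_n$ be the inner product that averages over the $nK$ pairs $(i,a)$. Put $\tau=\lambda^2\xi$. Throughout, $g$ denotes $f-f^\circ$ for some $f\in\mathcal F$.

*Concentration.* We claim that with probability at least $1-\zeta/2$, for all such $g$ and all $h\in\operatorname{conv}\mathcal F$,
$$\big|\|g\|_n^2-\|g\|^2\big|\le\tfrac12\|g\|^2+3\tau, \tag{6}$$
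$$\big|\langle g,y^0-f^\circ\rangle_n-\langle g,f^*-f^\circ\rangle\big|\le\tfrac1{16}\|g\|^2+36\tau, \tag{7}$$
$$\lambda\big|\langle g,e(h)\rangle_n-\langle g,f^*-h\rangle_w\big|\le\tfrac1{16}\|g\|^2+36\tau. \tag{8}$$
Each left side compares an average of $n$ i.i.d. terms with its mean.

In (6), the terms lie in $[0,1]$ and have second moment at most $\|g\|^2$. Bernstein's bound is $\|g\|\sqrt{2\xi}+2\xi\le\frac12\|g\|^2+3\xi$.

In (7) and (8), the terms are respectively
$$\frac{r_i\,g(x_i,a_i)}{Kp(a_i|x_i)}-\frac1K\sum_ag(x_i,a)f^\circ(x_i,a)
\quad\text{and}\quad
\frac{\lambda w(x_i,a_i)}{Kp(a_i|x_i)}\big(r_i-h(x_i,a_i)\big)g(x_i,a_i).$$
Since $Kp\ge\lambda^{-2}$ and $w\le\min\{1,Kp\}$, both are bounded by $2\lambda^2$ and have second moment at most $4\lambda^2\|g\|^2$. Bernstein's bound is $2\|g\|\sqrt{2\tau}+4\tau\le\frac1{16}\|g\|^2+36\tau$.

The difference in (8) is affine in $h$, so it suffices to consider $h\in\mathcal F$. A union bound over at most $3|\mathcal F|^2$ averages proves the claim. With probability at least $1-\zeta/2$, the oracle is also exact for all labels. We work on both events.

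If $f$ is the output on labels $y$, comparison with $f^\circ$ in (1) gives
$$\|g\|_n^2\le2\langle g,y-f^\circ\rangle_n. \tag{9}$$

*The anchor.* Take $g=h_0-f^\circ$. By (6), (7) and (9),
$$\tfrac12\|g\|^2-3\tau\le2\|g\|\sqrt b+\tfrac18\|g\|^2+72\tau\le\tfrac14\|g\|^2+8b+72\tau .$$
Therefore $\|h_0-f^\circ\|^2\le32b+300\tau$, and (6) gives $\|h_0-f^\circ\|_n^2\le48b+453\tau$. Put $\Gamma=100b+1000\tau$. Then $\Phi(h_0)\le2\|h_0-f^\circ\|^2+2b\le\Gamma$.

*The later calls.* Take $g=f_j-f^\circ$. By (9),
$$\|g\|_n^2\le\tfrac12\|g\|_n^2+2\|h_0-f^\circ\|_n^2+2\lambda\langle g,e(h_j)\rangle_n .$$
Applying (6) and (8),
$$\tfrac14\|g\|^2-\tfrac32\tau\le96b+906\tau+2\lambda\langle g,f^*-h_j\rangle_w+\tfrac18\|g\|^2+72\tau .$$
This implies (4). Lemma 1 gives $\Phi(h_J)\le b+2\Gamma/\lambda\le201b+2000\lambda\xi$. ∎

### B.3 From a valid routine to regret

Let $m(T)$ be the last epoch started by round $T$.

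**Lemma 3.** Run Balanced-FALCON with any valid routine and $n_m=n(\varepsilon_m,\zeta_m)$. With probability at least $1-\delta$, for all $T$,
$$R_T\le32\sqrt{C_0Kb}\;T+9\sum_{m\le m(T)}n_m\varepsilon_m .$$

*Proof.* Draw all $n_m$ observations of an epoch when it starts, whether or not it is completed. By Hoeffding's maximal inequality, with probability at least $1-\zeta_m$,
$$\max_{s\le n_m}\Big|\sum_{i\le s}\big(r_i-R(p_m)\big)\Big|\le n_m\varepsilon_m. \tag{10}$$
Since $\sum_m2\zeta_m\le\delta$, we may assume that (3) and (10) hold in every epoch that starts. For completed epochs, (10) gives
$$R(p_m)-2\varepsilon_m\le l_m'\le R(p_m). \tag{11}$$
Let $m^*$ be the first $m\ge1$ with $\varepsilon_m^2<16C_0Kb$, or $\infty$ if $b=0$.

*Epochs $m\le m^*$.* Put $w_m=\min\{1,Kp_m\}$. For a kernel $\pi$, let $V_m(\pi)=\mathbb E_x\sum_a\pi(a|x)/w_m(x,a)$. We show by induction that
$$V_m(\pi)\le2+\frac{2\,\mathrm{Reg}(\pi)}{\varepsilon_m}\ \text{ for all }\pi,\qquad\mathrm{Reg}(p_m)\le6\varepsilon_m. \tag{12}$$
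Both statements hold for $m=1$.

Suppose they hold for some $m<m^*$, and let $h$ be the model fitted in epoch $m$. By (3), $K\|h-f^*\|_{w_m}^2\le\varepsilon_m^2/8$. Cauchy–Schwarz and $\sqrt y\le y+1/4$ give
$$|R_h(\pi)-R(\pi)|\le\varepsilon_m\sqrt{V_m(\pi)/8}\le\tfrac12\varepsilon_m+\tfrac14\mathrm{Reg}(\pi).$$
It follows that $|\max_\pi R_h(\pi)-R^*|\le\varepsilon_m/2$, and hence
$$|\mathrm{Reg}_h(\pi)-\mathrm{Reg}(\pi)|\le\varepsilon_m+\tfrac14\mathrm{Reg}(\pi). \tag{13}$$
By (2), $1/w_{m+1}=1+\hat\Delta/\varepsilon_m$. Therefore
$$V_{m+1}(\pi)=1+\frac{\mathrm{Reg}_h(\pi)}{\varepsilon_m}\le2+\frac{5\,\mathrm{Reg}(\pi)}{4\varepsilon_m}.$$
Also by (2), $\mathrm{Reg}_h(p_{m+1})\le\varepsilon_m$. Then (13) gives $\mathrm{Reg}(p_{m+1})\le\frac83\varepsilon_m\le6\varepsilon_{m+1}$. This proves (12).

Since $l_{m-1}\le R^*$, (10) and (12) show that the test does not fire in these epochs. Each contributes at most $6n_m\varepsilon_m$ to the regret.

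*Epochs $m>m^*$.* By (11) and (12), $l_{m-1}\ge R^*-8\varepsilon_{m^*}$. Suppose $p_m$ has been played for $s$ rounds. The test did not fire in the first $s-1$ of them, so
$$s\,\mathrm{Reg}(p_m)=s(R^*-l_{m-1})+\sum_{i\le s}(l_{m-1}-r_i)+\sum_{i\le s}\big(r_i-R(p_m)\big)\le8\varepsilon_{m^*}s+9n_m\varepsilon_m .$$
If the test fires, (11) gives $\mathrm{Reg}(p_{\hat m})\le8\varepsilon_{m^*}$ in every later round. Summing and using $\varepsilon_{m^*}<4\sqrt{C_0Kb}$ completes the proof. ∎

### B.4 Proof of Theorem 1

If $m(T)=1$, then $R_T\le T\le n_1^{2/5}T^{3/5}$, which suffices. Otherwise let $m=m(T)$. Then $n_m=O(n_{m-1})=O(T)$ and $m=O(\ln T)$. The terms $n_j\varepsilon_j$ grow geometrically, so
$$\sum_{j\le m}n_j\varepsilon_j=O(n_m\varepsilon_m)=O\big((Kd\ln(1/\zeta_m))^{2/5}n_m^{3/5}\big).$$
Lemmas 2 and 3 give the regret bound. The number of calls is $\sum_{j\le m}\tilde O(\varepsilon_j^{-1/2})=\tilde O(T^{1/5})$. ∎

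## Appendix C. Proofs for lower bounds

Both constructions have Bernoulli rewards and uniformly distributed contexts. Arms $1,\dots,k$ are *good* and the others are *poor*. The baseline model $f_0$ equals $3/4$ on good arms and $1/4$ on poor arms. The *gap* of an arm is $\max_{a'}f^*(x,a')-f^*(x,a)$. Every poor arm will have gap at least $1/4$.

For a parameter $\varepsilon\le1/8$, *stop* the run as soon as the number of selected poor arms exceeds $\varepsilon T$, before revealing that reward. Let $Y=1$ if the run is stopped. Otherwise let $Y$ be the fraction of rounds in which the chosen arm has gap at least $\varepsilon$. The regret of the unstopped run satisfies
$$\mathbb ER_T\ge\tfrac14\,\varepsilon T\;\mathbb EY. \tag{14}$$
Also, $Y$ is at least the fraction of rounds with gap at least $\varepsilon$ in the unstopped run.

### C.1 Proof of Theorem 2

Set
$$k=\lfloor K/2\rfloor,\quad|\mathcal X|=100T^2,\quad\ell=\frac d{4000},\quad\varepsilon=\Big(\frac{k\ell}T\Big)^{2/5},\quad\rho^2=\frac{\ell}{\varepsilon T}.$$
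The condition $T\ge K^6d$ implies $\varepsilon<\rho\le1/8$. Put $\rho'=\sqrt{\rho^2-\varepsilon^2}$. Let $S$ be the following multiset of twelve points on the circle of radius $\rho$:
$$(0,\pm\rho),\quad(\pm\rho,0),\quad(\pm\varepsilon,\pm\rho'),\quad(\pm\rho',\pm\varepsilon).$$
The uniform distribution on $S$ is symmetric and has covariance $\rho^2I/2$.

A *cell* is a pair $(x,j)\in\mathcal C=\mathcal X\times[k]$. For $v\in S^{\mathcal C}$, obtain $f_v$ from $f_0$ by adding the two coordinates of $v_{x,j}$ at $(x,j)$ and $(x,k+j)$. Every cell has the same norm. Hence, for any contexts and labels, the objective (1) at $f_v$ is an affine function of $v$.

**Lemma 4.** There is a set $V_0\subseteq S^{\mathcal C}$ with $|V_0|\le e^d-1$ whose convex hull contains every $\mu\in(\operatorname{conv}S)^{\mathcal C}$ with $|\mu|_2^2\le50\ell\rho^2$.

*Proof.* Let $Q$ be uniform on $S^{\mathcal C}$. Fix such a $\mu$ and a halfspace $H=\{v:y^\top(v-\mu)\ge0\}$. Define a product distribution $Q'$ cell by cell:

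- If $|\mu_c|_2>\rho/4$, put all the mass on a point of $S$ that maximizes $y_c^\top v_c$.
- Otherwise, use the density $1+2\mu_c^\top v_c/\rho^2$ with respect to the uniform distribution on $S$. This distribution has mean $\mu_c$.

The second moment of the density is at most $12$ in the first case and equals $1+2|\mu_c|_2^2/\rho^2$ in the second. Thus
$$\mathbb E_Q(dQ'/dQ)^2\le\exp(40|\mu|_2^2/\rho^2)\le e^{2000\ell}.$$

Under $Q'$, let $Z_c=y_c^\top(v_c-\mu_c)$. Cells of the first kind have $Z_c\ge0$. Cells of the second kind have
$$\mathbb EZ_c=0,\qquad|Z_c|\le\tfrac54\rho|y_c|_2,\qquad\mathbb EZ_c^2\ge\tfrac7{16}\rho^2|y_c|_2^2 .$$
The sum $Z$ over cells of the second kind therefore satisfies $\mathbb EZ^4\le4(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb EZ_+=\frac12\mathbb E|Z|\ge\frac14(\mathbb EZ^2)^{1/2}$. Cauchy–Schwarz then gives $Q'(H)\ge\Pr(Z\ge0)\ge1/16$. Applying it once more yields $Q(H)\ge\gamma:=e^{-d/2}/256$.

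Let $V_0$ be a net for halfspaces at level $\gamma$. The dimension is at most $100KT^2$ and $d\ge C\ln T$, so $|V_0|\le e^d-1$ when $C$ is large. Every closed halfspace with $\mu$ on its boundary meets $V_0$. By separation, $\mu\in\operatorname{conv}V_0$. ∎

**The instance.** Draw $v$ with independent cells. With probability $1/k$, a cell is uniform on $(\pm\varepsilon,\pm\rho')$. Otherwise it is uniform on $(0,\pm\rho)$. Let $f^*=f_v$, and let $\mathcal F$ consist of $f_v$ and the decoys $f_u$, $u\in V_0$. The oracle is exact and breaks ties in a fixed order with $f_v$ last.

The $T$ contexts are distinct with probability at least $0.99$. Condition on such a sequence. The *ghost run* uses the same randomness as the real run, but its oracle optimizes over the decoys only. The two runs agree until a call on which $f_v$ is strictly better than every decoy.

**The oracle hides $f_v$.** Fix a call in the stopped ghost run and condition on the history before it. Ghost answers carry no information about $v$, and each cell has been observed at most once. The posterior of $v$ is therefore a product distribution.

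Observing a reward multiplies the prior density of one cell by $1+\alpha t$, where $t$ is the observed coordinate and $|\alpha|\le4$. By sign symmetry, the cell's mean moves by at most $4\mathbb Et^2$. This is at most $4\varepsilon^2/k$ for a good arm and $4\rho^2$ for a poor arm. The posterior mean $\mu^0$ thus satisfies
$$|\mu^0|_2^2\le16\big(T\varepsilon^4/k^2+\varepsilon T\rho^4\big)=32\ell\rho^2 .$$

Let $E$ be the event that $f_v$ is strictly better than every decoy on this call. Suppose its posterior probability is at least $e^{-\ell}$, and put $\mu=\mathbb E[v\mid E]$. For a unit vector $u$ and $t>0$, Jensen's inequality and Hoeffding's lemma give
$$\exp\big(t\,u^\top(\mu-\mu^0)\big)\le e^{\ell+t^2\rho^2/2}.$$
Hence $|\mu-\mu^0|_2\le\rho\sqrt{2\ell}$ and $|\mu|_2^2\le50\ell\rho^2$. By Lemma 4, $\mu\in\operatorname{conv}V_0$. But the affine objective is strictly smaller at $\mu$ than at every point of $V_0$, a contradiction.

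So $E$ has probability less than $e^{-\ell}$. For small $c$ and large $C$, there are at most $e^\ell/100$ calls. The stopped runs then agree with probability at least $0.99$.

**Regret.** In the ghost run, the chosen arm is independent of the cells at the current context. A good arm has gap at least $\varepsilon$ if its coordinate is not $+\varepsilon$ and that of another good arm is. This has probability
$$\Big(1-\frac1{2k}\Big)\Big(1-\Big(1-\frac1{2k}\Big)^{k-1}\Big)\ge\frac34\big(1-e^{-1/4}\big)\ge0.16 .$$
Poor arms always have gap at least $\varepsilon$. In the real run, therefore, $\mathbb EY\ge0.99\,(0.16-0.01)\ge1/8$. By (14), some $v$ has $\mathbb ER_T\ge\varepsilon T/32$. ∎

### C.2 Proof of Theorem 3

All estimates below are for sufficiently large $d$.

**A code.** Let $q$ be the largest power of two such that $\beta=q\log_2q$ satisfies $16\beta\ln T\le d$. Then $\beta\ge d/(64\ln T)$. Put $\alpha=1/(4\log_2q)$, so that $\alpha\beta=q/4$.

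Let $P$ be a polynomial of degree less than $q/2$ over the field with $q$ elements. Let $z(P)\in\{\pm1\}^\beta$ list the bits of its $q$ values. Let $\sigma(P)\in\{0,1\}^{\beta/4}$ list the bits of its top $q/4$ coefficients. We use two standard properties of Reed–Solomon codes:

- **Decoding.** From any string within Hamming distance $\alpha\beta$ of $z(P)$, the polynomial $P$ can be recovered in polynomial time.
- **Secrecy.** For uniform $P$, any $\alpha\beta$ bits of $z(P)$ are uniform and independent of $\sigma(P)$. The same holds for adaptively chosen bits, since each transcript specifies the values of a fixed set of bits.

**Parameters.** Let $\lfloor y\rfloor_2$ be the largest integer power of two not exceeding $y$. Set
$$k=\lfloor K/2\rfloor_2,\qquad\varepsilon=\Big\lfloor\frac\alpha{16}\Big(\frac{k\beta}T\Big)^{2/5}\Big\rfloor_2,\qquad L=\Big\lceil\frac{80\varepsilon^2T}{k\beta}\Big\rceil,$$
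$$n_0=\Big\lceil\frac{2\varepsilon T}{\alpha\beta}\Big\rceil,\qquad\rho=\Big\lfloor\frac{\alpha}{20\sqrt{n_0}}\Big\rfloor_2 .$$
Because $T\ge(Kd)^{1+c}$, the arguments of both ceilings tend to infinity. Hence $L\le160\varepsilon^2T/(k\beta)$ and $\rho^2\ge\alpha^3\beta/(6400\,\varepsilon T)$. Substituting the value of $\varepsilon$ gives
$$\varepsilon^2L\le\tfrac12\alpha k\rho^2,\qquad\varepsilon L\le\tfrac14,\qquad\varepsilon,\rho\le\tfrac18. \tag{15}$$

**The class.** The contexts form $\beta$ blocks of size $L$. For $z\in\{\pm1\}^\beta$ and $\pi:\mathcal X\to[k]$, obtain $f_{z,\pi}$ from $f_0$ as follows. Add $\varepsilon$ at each pair $(x,\pi(x))$, and add $\rho z_j$ to all poor arms throughout block $j$.

Let $G$ be a pseudorandom generator that stretches $\beta/4$ bits to a table $\mathcal X\to[k]$. The class $\mathcal F_d$ has two kinds of members:

- The *keyed models* are $f_{z(P),G(\sigma(P))}$, one for each $P$.
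- A *decoy* makes two choices in each block. It adds $\varepsilon L$ to $f_0$ at one context and one good arm. It also adds one value from $\{-\rho,0,\rho\}$ to all poor arms throughout the block.

By (15), all models take values in $[0,1]$. Also $\ln|\mathcal F_d|\le\ln(2(3kL)^\beta)\le d$.

**Lemma 5.** If each block contains at least $n/(2\beta)$ of the $n$ submitted contexts, then (1) can be minimized over $\mathcal F_d$ in polynomial time, for any rational labels.

*Proof.* Write $v=f-f_0$ and $\tilde y=y-f_0$. Up to a constant, the objective is
$$\sum_{i,a}\big(v(x_i,a)^2-2v(x_i,a)\tilde y_{i,a}\big).$$
It separates over blocks, so the best decoy is found by trying $3kL$ choices in each block.

Let $\hat z_j$ be the sign of the sum of $\tilde y$ over the poor arms in block $j$, with zero counted as positive. We claim that $f_{z,\pi}$ is strictly worse than some decoy whenever $z$ and $\hat z$ differ in more than $\alpha\beta$ places.

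Form a random decoy. In each block $j$, choose a context $x$ uniformly and add $\varepsilon L$ at $(x,\pi(x))$. On the poor arms, use $\rho z_j$ if $z_j=\hat z_j$, and $0$ otherwise.

On the good arms, the decoy's expected linear term equals that of $f_{z,\pi}$, and its expected quadratic term is $\varepsilon^2Ln$. On the poor arms, the two models agree except in blocks with $z_j\ne\hat z_j$. In each such block, $f_{z,\pi}$ pays at least $k\rho^2n/(2\beta)$ and the decoy pays zero. The decoy's expected objective minus that of $f_{z,\pi}$ is therefore less than
$$\varepsilon^2Ln-\tfrac12\alpha k\rho^2n\le0,$$
by (15). This proves the claim.

To solve the problem, decode $\hat z$ and compare the resulting keyed model, if there is one, with the best decoy. ∎

For independent contexts, the hypothesis of Lemma 5 fails with probability at most $\beta e^{-n/(8\beta)}$. This is at most $e^{-n/d}$ for $n\ge d$, which proves part 1.

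For part 2, fix a polynomial-time algorithm. We compare its stopped runs on three random instances $f^*=f_{z,\pi}$:

- **World 1.** $z=z(P)$ and $\pi=G(\sigma(P))$ for uniform $P$. Here $f^*\in\mathcal F_d$.
- **World 2.** $z$ is uniform, and $\pi=G(\sigma)$ for an independent uniform seed $\sigma$.
- **World 3.** $z$ and $\pi$ are independent and uniform.

**Worlds 1 and 2 are close.** Let $\nu_\pm$ be the law of the first $n_0$ poor-arm rewards in a block with $z_j=\pm1$. Since $\mathrm{kl}(\frac14+\rho,\frac14-\rho)\le37\rho^2$, Pinsker's inequality bounds their total variation distance by $5\rho\sqrt{n_0}\le\alpha/4$. We can therefore write
$$\nu_\pm=(1-\alpha/4)\,\nu+(\alpha/4)\,\nu'_\pm$$
with a common distribution $\nu$.

Given $\pi$, we simulate the stopped run while reading few bits of $z$. Generate the first $n_0$ poor-arm rewards of each block from this mixture, reading $z_j$ only if the second component is chosen. Except with probability $e^{-\alpha\beta/12}$, this reads at most $\alpha\beta/2$ bits. Also read $z_j$ if block $j$ needs more than $n_0$ such rewards. Before the run stops, this happens for at most $\varepsilon T/n_0\le\alpha\beta/2$ blocks.

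By secrecy, the values of $\mathbb EY$ in the two worlds differ by at most $e^{-\alpha\beta/12}=o(1)$.

**Worlds 2 and 3 are close.** Given $\pi$, a polynomial-size circuit can draw $z$, simulate the run, and output $1$ with probability $Y$, up to negligible error. By the security of $G$, the two values of $\mathbb EY$ differ by $o(1)$.

**World 3 is hard.** Consider the unstopped run. Fix a context $x$, the string $z$, and the values of $\pi$ away from $x$. Let $\mathbb P_a$ be the law of the run when $\pi(x)=a$. Let $\mathbb P_0$ be its law when no arm receives the bonus at $x$.

We have $\mathrm{kl}(\frac34,\frac34+\varepsilon)\le10\varepsilon^2$, and $x$ appears $T/(\beta L)$ times in expectation. By the chain rule,
$$\sum_{a\le k}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le\frac{10\varepsilon^2T}{\beta L}.$$
Let $A_t(x)$ be the arm that the algorithm would choose in round $t$ if shown $x$. Pinsker's and Jensen's inequalities give
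$$\frac1k\sum_{a\le k}\mathbb P_a\big(A_t(x)=a\big)\le\frac1k+\sqrt{\frac{5\varepsilon^2T}{k\beta L}}\le\frac34 .$$
Every arm other than $\pi(x)$ has gap at least $\varepsilon$, so $\mathbb EY\ge1/4$ in World 3.

It follows that $\mathbb EY\ge1/5$ in World 1. By (14), some keyed model has
$$\mathbb ER_T\ge\frac{\varepsilon T}{20}\ge\frac{\alpha}{640}(k\beta)^{2/5}T^{3/5}\ge\frac{(Kd)^{2/5}T^{3/5}}{\ln^2T}.\qquad∎$$

## Appendix D. Proofs for the extensions

### D.1 Proof of Theorem 4

We construct a valid routine. Write $\phi_i=\phi(x_i,a_i)$ and set
$$\omega_i=\frac{\sqrt{w(x_i,a_i)}}{Kp(a_i|x_i)},\qquad\xi=\frac{\ln(4N^2/\zeta)}n,\qquad\nu=16\sqrt\xi .$$
Assume that $\xi\le\varepsilon$. Let $\hat\theta$ solve the convex quadratic program
$$\min_{|\theta|_1\le1}\ \frac1n\sum_i\omega_i(\phi_i^\top\theta-r_i)^2+\nu|\theta|_1 .$$
Return $\phi^\top\hat\theta$ clipped to $[0,1]$.

We have $\mathbb E\omega_i^2\le1$ and $\omega_i\le\varepsilon^{-1/2}$. By Bernstein's inequality, with probability at least $1-\zeta$, every entry of the averages of $\omega_i\phi_i\phi_i^\top$ and $\omega_ir_i\phi_i$ is within $4\sqrt\xi$ of its mean.

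Put $v=\hat\theta-\theta^\circ$. The difference between the losses of $\hat\theta$ and $\theta^\circ$ on observation $i$ is
$$\omega_i(\phi_i^\top v)\big(\phi_i^\top(\hat\theta+\theta^\circ)-2r_i\big).$$
Its empirical and population averages therefore differ by at most $\nu|v|_1$.

Let $E=\|\phi^\top\hat\theta-f^*\|_{\sqrt w}$, and let $S$ be the support of $\theta^\circ$. Optimality of $\hat\theta$ gives
$$E^2\le b+\nu\big(|v|_1+|\theta^\circ|_1-|\hat\theta|_1\big)\le b+2\nu|v_S|_1 .$$
Since $\sqrt w\ge\sqrt\varepsilon$,
$$\kappa\sqrt\varepsilon\,|v|_2^2\le\|\phi^\top v\|_{\sqrt w}^2\le(E+\sqrt b)^2 .$$
With $u^2=\nu^2s/(\kappa\sqrt\varepsilon)$, we obtain $E^2\le b+2u(E+\sqrt b)$, and hence $E^2\le4b+6u^2$.

Clipping does not increase the error, and $w\le\sqrt w$. The routine is therefore valid with sample size
$$n=\big\lceil CKs\,\kappa^{-1}\varepsilon^{-5/2}\ln(N/\zeta)\big\rceil .$$
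This choice ensures $\xi\le\varepsilon$ because $\kappa\le1$. Lemma 3 and the summation in B.4 finish the proof. ∎

### D.2 Proof of Theorem 5

**Upper bound.** Use the averaging scheme of Amplify with $\lambda=\varepsilon^{-1/3}$ and the corresponding $\eta$ and $J$. Let $n$ be a multiple of $2J$, and put
$$\zeta'=\frac{\zeta}{J+2},\qquad\tau=\frac{4d\ln(1/\zeta')}{\varepsilon n}.$$

For the anchor, retain each of the first $n/2$ observations with probability $\varepsilon/(Kp(a_i|x_i))$. The retained observations are i.i.d. with uniform arms. If $\varepsilon n\ge16\ln(1/\zeta')$, there are at least $\varepsilon n/4$ of them with probability at least $1-\zeta'$. Except with a further probability $\zeta'$, the learner returns $h_0$ with $\|h_0-f^*\|^2\le b+\tau$. Hence $\|h_0-f^\circ\|^2\le4b+2\tau$.

Each of the $J$ steps uses $n/(2J)$ fresh observations. Given $(x,a,r)$, mark it as *kept* with probability $\min\{1,1/(Kp(a|x))\}$, and in that case set $a'=a$. Otherwise draw $a'$ with probability proportional to $(1/K-p(a'|x))_+$. Then $a'$ is uniform given $x$, and the observation is kept with conditional probability $w(x,a')$. Give the learner $(x,a')$ with the label
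$$h_0(x,a')+\lambda\,\mathbb I\{\text{kept}\}\,\big(r-h_j(x,a')\big).$$

This label is bounded by $2\lambda$ and has conditional mean $h_0+\lambda w(f^*-h_j)$. By Assumption 2, with probability at least $1-\zeta'$, the difference $g=f_j-f^\circ$ satisfies
$$\|g\|^2\le2\langle g,h_0-f^\circ\rangle+2\lambda\langle g,f^*-h_j\rangle_w+2\tau J/\lambda .$$
Thus (4) holds with $\Gamma=8b+4\tau+2\tau J/\lambda$. Lemma 1 gives
$$\Phi(h_J)\le17b+\tilde O\big(d/(\varepsilon^{2/3}n)\big).$$
The routine is valid with sample size $\tilde O(Kd\,\varepsilon^{-8/3})$. Lemma 3 and summation as in B.4 give the stated regret.

**A learner for the hard classes.** We show that an oracle satisfying Assumption 1 yields a learner satisfying Assumption 2, with parameter $O(d)$ and $O(\ln n)$ calls. For $n<d\ln(2/\zeta)$ the guarantee is trivial, so assume otherwise.

Here let $f^\circ$ be the member of $\mathcal F$ closest to $\bar y$, and let $b=\|f^\circ-\bar y\|^2$. Lemma 1 holds with $\bar y$ in place of $f^*$, since its proof does not use boundedness.

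Put $Y_{i,a}=Ky_i\,\mathbb I\{a=a_i\}$, and start from any $h_0\in\mathcal F$. At step $j$, call the oracle on the labels $h_j+8(Y-h_j)$ and average with $\eta=1/128$.

For $g=f-f^\circ$ and $h\in\operatorname{conv}\mathcal F$, the terms of $\langle g,h-f^\circ+8(Y-h)\rangle_n$ are affine in $h$. They are $O(M)$ in absolute value and have second moment $O(M^2\|g\|^2)$. Take $\xi$ as in Lemma 2. The concentration argument of that lemma and (9) show that, with probability at least $1-\zeta$, every $g=f_j-f^\circ$ satisfies
$$\tfrac38\|g\|^2\le2\langle g,h_j-f^\circ\rangle+16\langle g,\bar y-h_j\rangle+O(M^2\xi).$$

This gives (4) with $w\equiv1$, $\lambda=8$ and $\Gamma=4\|h_j-f^\circ\|^2+O(M^2\xi)$. In (5), the terms involving $\|h_j-f^\circ\|^2$ cancel. The excess risk therefore falls from at most $4M^2$ to $O(M^2\xi)$ in $O(\ln n)$ steps. Applying this to the oracle of Lemma 5 completes the proof. ∎
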